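\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\cL}{{\cal L}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cF}{{\cal F}}
\newcommand{\bg}{{\bf g}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{Recursive Parameter Estimation:\\ Efficiency for hidden long memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stationary Gaussian process with long memory, such as a fractional ARIMA process, which is observed only through a known measurable function of finitely many of its values and of independent noise. This covers long memory stochastic volatility, clipped series, count series and additive outliers. The covariances and the noise law depend analytically on $\theta\in\R^m$ and satisfy regularity bounds, and the memory exponent takes its countably many critical values only on a null set. We prove that, for almost every parameter, the model is locally asymptotically normal at the rate $\sqrt n$, and that its Fisher information is the supremum of the informations carried by functions of finitely many consecutive observations. Suppose also that $\theta$ and the unknown mean of the hidden process are identifiable. Then the information is nonsingular almost everywhere, and on a compact parameter box there is a recursive estimator of $\theta$, with storage growing as slowly as we wish, which is efficient for almost every parameter. Under a positivity and moment condition on the noise it is, almost everywhere, asymptotically equivalent to the maximum likelihood estimator. An example shows that local asymptotic normality can fail on a null set.
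\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be a stretch of a stationary process whose law depends on an unknown $\theta\in\R^m$. A standard way to estimate $\theta$ is to pick a function $\psi_t(\theta)$ of the parameter and of the last few observations, with mean zero at the true value, and to solve $\sum_t\psi_t(v)=0$. The same function can be used recursively,
\begin{equation}\label{rec}
\hat\theta_n=\hat\theta_{n-1}+\Gamma_n^{-1}(\hat\theta_{n-1})\,\psi_n(\hat\theta_{n-1}),
\end{equation}
and then the old data need not be kept. Sharia (2010) gave conditions for \eqref{rec} to be asymptotically linear in a general dependent model. That paper also identifies the right normalization: the increments of $\Gamma_n$ should be minus the expected derivative of $\psi_n$, which is also the covariance of $\psi_n$ with the score. For efficiency one takes $\psi_n$ to be the conditional score of $X_n$ given the entire past. The limit theory of that score has to be supplied by the model.

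This last step is the obstacle when the process of interest is hidden, as in the additive outlier model simulated in that paper. The conditional score is then a ratio of integrals of growing dimension. For a hidden Markov chain it can be controlled because the filter forgets its past (Bickel and Ritov (1996), Douc et al (2004)). A Gaussian process with long memory is neither Markov nor strongly mixing. Moreover, averages of its functions typically fluctuate on a scale larger than $n^{-1/2}$, and may have non-normal limits (Dobrushin and Major (1979), Taqqu (1979)). One might therefore expect that a procedure which keeps only recent observations cannot be efficient.

Efficiency under long memory is well understood when the observed process is itself Gaussian (Dahlhaus (1989), Cohen et al (2013), Chong and Mies (2025)) or linear (Hallin et al (1999)). For nonlinear observations, much of the theory concerns estimators of Whittle type (Breidt et al (1998), Zaffaroni (2009)), and these can even lose the rate $\sqrt n$ (Giraitis and Taqqu (1999)). We know of no proof of local asymptotic normality (LAN), or of asymptotic normality of the maximum likelihood estimator (MLE), for the long memory stochastic volatility model or for a clipped long memory series.

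We treat all these models at once. Let $Y$ be Gaussian with mean $c$ and memory exponent $d\in(0,1/2)$, let $\eta$ be i.i.d.\ noise, and let
$$
X_t=F(Y_{t-q},\dots,Y_t,\eta_{t-q},\dots,\eta_t),
$$
where $F$ is \emph{any} known measurable function. The laws of $Y-c$ and $\eta$ depend on $\theta$ and satisfy conditions (G1)--(G4) below, which do not involve $F$. We prove the following.

\begin{description}
\item[(1)] For almost every parameter the model is LAN in $\theta$ at the rate $\sqrt n$. The score is approximated in mean square by sums of a function of finitely many consecutive observations (Theorem \ref{T1}).
\item[(2)] If $c$ is unknown and $(\theta,c)$ is identifiable, the information on $\theta$ is nonsingular almost everywhere (Proposition \ref{P1}).
\item[(3)] In that case, on a compact parameter box, a recursive estimator with arbitrarily slowly growing storage attains the information bound for almost every parameter. Not knowing $c$ costs nothing (Theorem \ref{T2}).
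\item[(4)] If also the noise density is positive and its score has a moment of order greater than $m+1$, then almost everywhere the MLE of $\theta$ is asymptotically equivalent to this estimator (Theorem \ref{T3}).
\end{description}

The method is to read the normalization rule for \eqref{rec} backwards. The rule says that differentiating the mean of an estimating function amounts to taking its covariance with the score. We \emph{define} a score by this property, on the estimating functions which are insensitive, up to a certain order, to a shift of the level $c$. We then show that an arbitrary statistic of $X_1,\dots,X_n$ can be made insensitive in this sense at a negligible cost. Hence the score so defined is the true one. No filter is needed.

Several ingredients have predecessors. The use of Lebesgue differentiation to obtain regularity almost everywhere goes back to Le Cam (1970) in the i.i.d.\ case. The information of an estimating function is due to Godambe (1960), and efficiency of a growing set of moments was studied for weakly dependent data by Gallant and Long (1997). Derivatives with respect to the level define the power rank of Ho and Hsing (1997); see also Bai and Taqqu (2018). Orthogonality of higher order to a nuisance parameter appears in Waterman and Lindsay (1996). Canonical correlations between blocks of a long memory series were bounded by Bai and Taqqu (2017) and by Betken and Wendler (2018); we need a version which takes the rank into account. The removal of slow modes in a Hilbert space of long-run variances resembles the Boltzmann--Gibbs principle of Brox and Rost (1984). The passage from LAN to the MLE follows Ibragimov and Khas'minskii (1981).

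The model and the notation are set out in Section 2. Section 3 contains the theorems and comments on them, and Section 4 the examples. The remaining proofs are collected in Appendix A.

\section{Basic model}

Let $\Theta\subset\R^m$ be open and connected. Let ${\cal C}$ be an open interval (\emph{unknown level}) or a single point (\emph{known level}). The parameter is $\vt=(\theta,c)\in\cP=\Theta\times{\cal C}$. ``Almost every'' refers to Lebesgue measure on $\cP$, or on $\Theta$ if the level is known. Topological notions are relative to $\cP$.

Under $P_\vt$, the process $(Y_t)_{t\in\mathbb Z}$ is stationary Gaussian with mean $c$ and covariances $\gamma_\theta(k)=\int_{-\pi}^{\pi}e^{ik\lambda}f_\theta(\lambda)\,d\lambda$. The variables $\eta_t$ are i.i.d., independent of $Y$, and have a density $p_\theta$ with respect to a $\sigma$-finite measure $\nu$. We observe
$$
X_t=F(Y_{t-q},\dots,Y_t,\eta_{t-q},\dots,\eta_t),\qquad t=1,2,\dots,
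$$
where $q\ge0$ and the Borel function $F$ are known. Both $\eta_t$ and $X_t$ take values in standard Borel spaces. Put $\cF_n=\sigma(X_1,\dots,X_n)$. The model is \emph{identifiable} if different points of $\cP$ give different laws of $X$.

A dot denotes the derivative in $\theta$, $T$ denotes transposition, and ${\bf 1}$ is the identity matrix. Throughout the paper we assume that there is a continuously differentiable $d:\Theta\to(0,1/2)$ for which the following hold, with $d=d(\theta)$ and with $C$ locally uniform in $\theta$.

\begin{description}
\item[(G1)] For $0<|\lambda|\le\pi$, $f_\theta(\lambda)$ is continuously differentiable in $\theta$, and
$$
C^{-1}\le|\lambda|^{2d}f_\theta(\lambda)\le C,\qquad \|\dot f_\theta(\lambda)\|\le C\big(1+\big|\log|\lambda|\big|\big)f_\theta(\lambda).
$$
\item[(G2)] The differences of $\gamma_\theta$ satisfy $|\triangle^j\gamma_\theta(k)|\le Ck^{2d-1-j}$ for $k\ge1$, $j=0,1,2$.
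\item[(G3)] Each $\gamma_\theta(k)$ is real analytic in $\theta$. The map $\theta\mapsto p_\theta\in L^1(\nu)$ is real analytic, and $\int\|\dot p_\theta\|^2/p_\theta\,d\nu\le C$.
\item[(G4)] The set of $\theta$ for which $1/(1-2d(\theta))$ is an integer is null.
\end{description}

Let $U_n=U_n(\vt)$ be the score for $\theta$ in $X_1,\dots,X_n$. It is the conditional expectation, given $\cF_n$, of the score in $(Y_t,\eta_t)_{1-q\le t\le n}$. It is characterized by
\begin{equation}\label{score}
\frac{\partial}{\partial\theta}E_\vt G=E_\vt\{GU_n^T\}\quad\mbox{for bounded $\cF_n$-measurable }G.
\end{equation}
The Fisher information is $I_n(\vt)=E_\vt U_nU_n^T$.

Denote by $\cL_b$ the space of bounded measurable functions of $X_{1-b},\dots,X_0$, and put $\cL=\bigcup_b\cL_b$. For $g\in\cL_b$, let $g_t$ be the same function of $X_{t-b+1},\dots,X_t$, and put
$$
\mu_g(\vt)=E_\vt g,\qquad \bar g_n=\frac1{n-b+1}\sum_{t=b}^ng_t,\qquad V_n(g)=\frac1{\sqrt n}\sum_{t=b}^n(g_t-\mu_g).
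$$
By (G3), $\mu_g$ is real analytic on $\Theta\times\R$. Define
$$
a_j(g)=a_j(g;\vt)=\frac{\partial^j\mu_g}{\partial c^j}(\vt),\qquad r=\Big\lfloor\frac1{1-2d}\Big\rfloor\ge1,\qquad \tau_n=n^{d-1/2}.
$$
Our estimating functions are the elements of
$$
\cS_\vt=\{g\in\cL:\ a_1(g)=\dots=a_r(g)=0\}.
$$
For a function of $Y_0$ alone, this says that the Hermite rank exceeds $r$.

Regard $a_1,a_2,\dots$ as linear functionals on $\cL$. The dimension of the span of $a_1,\dots,a_j$ attains its maximum over $\cP$ on an open set. The complement of that set lies in the zero set of a nontrivial analytic determinant. Let $O$ be the set of $\vt$ at which $1/(1-2d)$ is not an integer and these dimensions are maximal for all $j\le r$. Then $O$ is open and $\cP\setminus O$ is null. On $O$, locally uniformly,
\begin{equation}\label{gap}
\tau_n^{-r}=o(\sqrt n),\qquad \sqrt n\,\tau_n^{r+1}\to0.
\end{equation}

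\medskip
{\bf Convention.} {\it Moments, the standard deviation $\sd$, the norms $\|\cdot\|_p$ and the symbols $o_P,O_P$ refer to $P_\vt$, unless another point $v\in\cP$ is shown as a subscript. In $\dot\mu_g$ and $a_j(g)$ the function $g$ is held fixed, even if it was chosen depending on $\vt$. The constant $C$ may change from line to line.}

\section{Main results}

We begin with the estimates which take the place of a mixing condition.

\begin{Lemma}\label{L1}
Let $K\subset O$ be compact, with $r$ constant on $K$. There is $\delta>0$ such that the following hold uniformly in $\vt\in K$.
\begin{description}
\item[(a)] $\tr I_n\le Cn$.
\item[(b)] If $g\in\cL_n$ and $j\le r$, then $|a_j(g)|\le C\tau_n^{-j}\sd(g)$.
\item[(c)] If $g\in\cL_n$ and $\psi\in\cL_n\cap\cS_\vt$, then
$$|\Cov(g,\psi_k)|\le C\sd(g)\sd(\psi)(1+|k|/n)^{-1-\delta}.$$
\item[(d)] If $g\in\cL_b$, $n\ge2b$, $1\le j\le r$, and $a_l(g)=0$ for $1\le l<j$, then $\sd(\bar g_n)\le C_b\tau_n^j\sd(g)$.
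\item[(e)] If $\psi\in\cL_b\cap\cS_\vt$ and $G$ is bounded and $\cF_n$-measurable, then
$$
\Big|\sum_{t\notin[b,n]}\Cov(G,\psi_t)\Big|\le\beta_n\sqrt n\,\sd(G)\sd(\psi),
$$
where $\beta_n\to0$ depends only on $K$ and $b$.
\item[(f)] If $g\in\cL_b$, $n\ge 2b$ and $p\ge2$, then $\|\bar g_n-\mu_g\|_p\le C_{b,p}\big(\sd(\bar g_n)+n^{-1/2}\sup|g|\big)$.
\end{description}
Statements (a), (f), and (d) with $j=1$, hold on every compact subset of $\cP$.
\end{Lemma}

The proof is given in Appendix A.

Let $\vt\in O$. By (c), the series
$$
\la\psi,\psi'\ra=\sum_{k\in\mathbb Z}\Cov(\psi,\psi'_k)
$$
defines a semi-inner product on $\cS_\vt$. Its seminorm satisfies $\sigma(\psi)=\lim\sd(V_n(\psi))$. Let $H_\vt$ be the Hilbert space obtained by factoring out null vectors and completing. For vector functions, $\sigma^2$ is summed over the components. By \eqref{score} and (a),
$$
\|\dot\mu_\psi\|=\frac{\sqrt n}{n-b+1}\,\|E\,V_n(\psi)U_n\|,\quad\mbox{whence}\quad\|\dot\mu_\psi\|\le C\sigma(\psi).
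$$
The Riesz theorem now gives $\ell=\ell^\vt\in H_\vt^m$ such that
\begin{equation}\label{riesz}
\dot\mu_\psi=\la\psi,\ell^T\ra\quad\mbox{for all }\psi\in\cS_\vt .
\end{equation}
Put $I=I(\vt)=\la\ell,\ell^T\ra$. This matrix is locally bounded on $O$, and (with $0/0=0$)
\begin{equation}\label{god}
h^TI(\vt)h=\sup_{\psi\in\cS_\vt}\frac{(\dot\mu_\psi h)^2}{\sigma^2(\psi)}.
\end{equation}

Next we project $\cL$ onto $\cS_\vt$. Let $\cJ$ be the set of $j\le r$ for which $a_j$ is not in the span of $a_1,\dots,a_{j-1}$. This set is locally constant on $O$. Choose $\chi_j\in\cL$, $j\in\cJ$, such that $(a_l(\chi_j))_{l,j\in\cJ}$ is the identity matrix. Every $a_l$ with $l\le r$ is a combination of those $a_{l'}$ with $l'\in\cJ$ and $l'\le l$. Therefore $a_l(\chi_j)=0$ for \emph{all} $l<j$, and
$$
Q_\vt g=g-\sum_{j\in\cJ}a_j(g)\chi_j
$$
belongs to $\cS_\vt$ for every $g\in\cL$. Near any point of $O$ we take the $\chi_j$ to be combinations of fixed functions with coefficients analytic in $\vt$. This is done by inverting the matrix $(a_l(\chi_j))$.

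The next lemma is the central step.

\begin{Lemma}\label{L2}
Every point of $O$ has a compact neighbourhood $K$ such that, for $\vt\in K$ and $\psi\in(\cL_b\cap\cS_\vt)^m$,
$$
\big\|n^{-1/2}U_n-V_n(\psi)\big\|_2\le C\sigma(\psi-\ell)+\beta_n(1+\|\psi\|_2).
$$
Here $C$ depends only on $K$, and $\beta_n\to0$ depends only on $K$ and $b$.
\end{Lemma}

\noindent{\bf Proof.} Let $G$ be bounded and $\cF_n$-measurable, with $\sd(G)\le1$. Put
$$
\tilde G=G-\sum_{j\in\cJ}a_j(G)\,(\bar\chi_j)_n .
$$
Then $\tilde G$ is a shift of an element of $\cL_n\cap\cS_\vt$. By Lemma \ref{L1}(b) and (d), each term of the sum has standard deviation at most $C\tau_n^{-j}\tau_n^j=C$. So $\sd(\tilde G)\le C$, and (c) gives $\sigma(\tilde G)\le C\sqrt n$.

The correction hardly changes the derivative in $\theta$, because $\dot\mu_{\chi_j}$ is bounded. By \eqref{score} and \eqref{riesz},
$$
E\,GU_n^T=\la\tilde G,\ell^T\ra+O(\tau_n^{-r})=\la\tilde G,\psi^T\ra+O\big(\sqrt n\,\sigma(\psi-\ell)+\tau_n^{-r}\big).
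$$
By (e),
$$
\la\tilde G,\psi\ra=\sqrt n\,\Cov(\tilde G,V_n(\psi))+o(\sqrt n)\|\psi\|_2 .
$$
By (b) and (c),
$$
\sqrt n\,\|\Cov(G-\tilde G,V_n(\psi))\|\le\sum_{j\in\cJ}|a_j(G)|\sum_k\|\Cov(\chi_j,\psi_k)\|\le C_b\tau_n^{-r}\|\psi\|_2 .
$$
Divide by $\sqrt n$ and use \eqref{gap}. This bounds $\|E\,G(n^{-1/2}U_n-V_n(\psi))\|$ as required. Since $n^{-1/2}U_n-V_n(\psi)$ is centred and $\cF_n$-measurable, it remains to take the supremum over $G$. $\diamondsuit$

\medskip
Put $\Delta_n=n^{-1/2}U_n(\vt)$ and
$$
v(h,\kappa)=(\theta+h/\sqrt n,\ c+\kappa\tau_n).
$$
When the level is known, $\kappa=0$ throughout. Let $P^n_{h,\kappa}$ be the law of $X_1,\dots,X_n$ at $v(h,\kappa)$. Let $L_n(h,\kappa)$ be the density of its absolutely continuous part with respect to $P^n_{0,0}$.

\begin{thm}\label{T1}
Assume (G1)--(G4).
\begin{description}
\item[(a)] For every $\vt\in O$, $n^{-1}I_n(\vt)$ converges to the matrix $I(\vt)$ of \eqref{god}. For each $\ve>0$ there is $\psi\in\cS_\vt^m$ with $\limsup\|\Delta_n-V_n(\psi)\|_2<\ve$.
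\item[(b)] For almost every $\vt$, $\Delta_n$ converges in law to ${\cal N}(0,I(\vt))$, and for all bounded sequences $h_n,\kappa_n$,
\begin{equation}\label{lan}
L_n(h_n,\kappa_n)=L_n(0,\kappa_n)\exp\big\{h_n^T\Delta_n-\tfrac12h_n^TI(\vt)h_n\big\}+o_P(1).
\end{equation}
In particular (take $\kappa_n=0$), the model is LAN in $\theta$.
\end{description}
\end{thm}

\noindent{\bf Proof.} Part (a) follows from Lemma \ref{L2}, since $\psi$ can be taken arbitrarily close to $\ell$.

For (b), let $\psi\in\cL^m$ and write $\psi^v=Q_v\psi$ for $v$ near a given point of $O$. By \eqref{riesz},
\begin{equation}\label{dist}
\sigma_v^2(\psi^v-\ell^v)=\tr I(v)-\big\{2\tr\dot\mu_{\psi^v}(v)-\sigma_v^2(\psi^v)\big\}.
\end{equation}
The expression in braces is continuous in $v$, by Lemma \ref{L1}(c). Its supremum over $\psi$ is $\tr I(v)$. Hence $\tr I$ is lower semicontinuous, and in particular Borel.

The strong density theorem (Saks (1937), Ch.~IV) says that almost every point of a measurable set is a point of density one with respect to shrinking boxes with sides parallel to the axes. Apply it to the sets $\{x<\tr I<x'\}$ with $x,x'$ rational. Almost every $\vt\in O$ is such a density point for all of these sets which contain it. Fix a point $\vt$ with this property.

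Fix $\rho>0$ and $\ve\in(0,1)$. Choose $\psi\in\cS_\vt^m$ with $\sigma(\psi-\ell)<\ve$, and write $V_n=V_n(\psi)$, centred at $\vt$. Since $a_1(\psi)=\dots=a_r(\psi)=0$ at $\vt$, Taylor's formula gives, for $v=(\theta',c')$ near $\vt$,
\begin{equation}\label{tay1}
\mu_\psi(v)-\mu_\psi(\vt)=\dot\mu_\psi(\vt)(\theta'-\theta)+O\big(\|\theta'-\theta\|\,\|v-\vt\|+|c'-c|^{r+1}\big).
\end{equation}
It also gives $a_j(\psi;v)=O(\|\theta'-\theta\|+|c'-c|^{r+1-j})$ for $j\le r$. So, by Lemma \ref{L1}(d),
\begin{equation}\label{tay2}
\sd_v\big((\overline{\psi-\psi^v})_n\big)\le C_\psi\sum_{j=1}^r\big(\|\theta'-\theta\|+|c'-c|^{r+1-j}\big)\tau_n(v)^j .
\end{equation}

Now let $v=v(h,\kappa)$ with $(h,\kappa)\in{\cal B}=\{\|h\|\le\rho,\ |\kappa|\le\rho\}$. Then $\tau_n(v)/\tau_n\to1$. Below, the terms $o(1)$ are uniform on ${\cal B}$, and the constants do not depend on $\ve$ or $\psi$. Let $V_n^v(\psi^v)$ be centred at $v$. By \eqref{tay1}, \eqref{tay2} and \eqref{gap},
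$$
\|V_n-V_n^v(\psi^v)-\dot\mu_\psi(\vt)h\|_{2,v}=o(1).
$$
Also $\|\dot\mu_\psi(\vt)-I\|=\|\la\psi-\ell,\ell^T\ra\|\le C\ve$. Lemma \ref{L2}, applied at $v$, therefore shows that $R_n=n^{-1/2}U_n(v)-V_n+Ih$ satisfies
$$
\|R_n\|_{2,v}\le C\sigma_v(\psi^v-\ell^v)+C\ve+o(1).
$$
By \eqref{dist}, the right side is at most $C$ on ${\cal B}$ for large $n$. In particular $E_v\|V_n\|^2\le C$. By the choice of $\vt$, it is at most $C\ve+o(1)$ outside a subset of ${\cal B}$ whose measure tends to zero.

Put $\Lambda_n(h)=h^TV_n-\frac12h^TIh$. Let $G_n$ be any $\cF_n$-measurable functions with $|G_n|\le1_{\{\|V_n\|\le M\}}$, and put
$$
\Phi_n(h,\kappa)=E_v\{G_ne^{-\Lambda_n(h)}\}.
$$
By \eqref{score},
$$
\frac{\partial\Phi_n}{\partial h}=E_v\{G_ne^{-\Lambda_n(h)}R_n^T\}.
$$
By Lemma \ref{L1}(b), $|\partial\Phi_n/\partial\kappa|\le C_M$. So the $\Phi_n$ are uniformly bounded and uniformly Lipschitz on ${\cal B}$. Any uniform limit $\Phi$ of a subsequence has $\|\partial\Phi/\partial h\|\le C_M\ve$ almost everywhere, because the derivatives converge weakly. By the Arzel\`a--Ascoli theorem,
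$$
\limsup_n\sup_{\cal B}|\Phi_n(h,\kappa)-\Phi_n(0,\kappa)|\le C_M\ve .
$$
The $G_n$ were arbitrary, $|\Lambda_n|\le C_M$ on $\{\|V_n\|\le M\}$, and $P_v(\|V_n\|>M)\le C/M^2$. Hence, in total variation and uniformly on ${\cal B}$,
\begin{equation}\label{tv}
\big\|P^n_{h,\kappa}-e^{\Lambda_n(h)}1_{\{\|V_n\|\le M\}}P^n_{0,\kappa}\big\|\le C/M^2+C_M\ve+o(1).
\end{equation}
Recall that $\|V_n-\Delta_n\|_2\le C\ve+o(1)$ and $EL_n(0,\kappa)\le1$. Choosing first $M$ large and then $\ve$ small, we obtain \eqref{lan}.

Inequality \eqref{tv} also shows that $P^n_{h,0}$ is contiguous to $P^n_{0,0}$. By Le Cam's first lemma, every weak limit point $\Delta$ of the tight sequence $\Delta_n$ satisfies $E\exp\{h^T\Delta-\frac12h^TIh\}=1$ for all $h$. So $\Delta$ has the law ${\cal N}(0,I)$. $\diamondsuit$

\medskip
Let $O^*$ be the set of $\vt\in O$ at which $I(\vt)$ is nonsingular and, if the level is unknown, $a_1\neq0$.

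\begin{prop}\label{P1}
Assume (G1)--(G4). If the level is unknown and the model is identifiable, then $\cP\setminus O^*$ is null.
\end{prop}

The proof is given in Appendix A.

We now construct the estimator. Fix a compact box $K\subset\cP$. Let $g^{(1)},g^{(2)},\dots$ be indicators in $\cL$ which include, for every $b$, the indicators of an algebra generating $\sigma(X_{1-b},\dots,X_0)$. Choose starting times $s_l$ with $g^{(l)}\in\cL_{s_l}$. The state of the procedure consists of the recent observations and of the running means
\begin{equation}\label{state}
z_n^{(l)}=z_{n-1}^{(l)}+\frac{g_n^{(l)}-z_{n-1}^{(l)}}{n-s_l},\qquad n>s_l .
\end{equation}
This is the linear case of \eqref{rec}.

For a given $k$, let $\bg$ and $z_n$ be the vectors of the first $k$ of these functions and means, and let $\mu=\mu_\bg$. For $v\in O$, let $N(v)$ be the matrix whose columns are those of $\dot\mu(v)$, followed by $a_j(\bg;v)$, $j\in\cJ$. Let $\Pi$ be the orthogonal projection of $\R^k$ onto the orthogonal complement of $a_1(\bg;v),\dots,a_r(\bg;v)$. The components of $\Pi\bg$ lie in $\cS_v$, so we can define
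$$
W(v)=\la\Pi\bg,(\Pi\bg)^T\ra_v+k^{-1}{\bf 1}.
$$
Let $B(v,W)$ consist of the first $m$ rows of $(N^TW^{-1}N)^{-1}N^TW^{-1}$, with $N=N(v)$. Then
\begin{equation}\label{B}
B(v,W)\dot\mu(v)={\bf 1},\qquad B(v,W)\,a_j(\bg;v)=0\quad(1\le j\le r).
\end{equation}

The estimate is read off from $z_n$ as follows. Let $\tilde\vt=(\tilde\theta,\tilde c)$ be a measurable minimizer of $\|z_n-\mu(v)\|$ over $v\in K$. Starting from $\theta^0=\tilde\theta$, make the $r(\tilde\theta)+1$ corrections
\begin{equation}\label{corr}
\theta^{l+1}=\theta^l+B\big((\theta^l,\tilde c),W(\tilde\vt)\big)\big(z_n-\mu(\theta^l,\tilde c)\big),
\end{equation}
and call the result $\hat\theta_n^{[k]}$. If some step is undefined, put $\hat\theta_n^{[k]}=\tilde\theta$.

\begin{thm}\label{T2}
Assume (G1)--(G4) and identifiability.
\begin{description}
\item[(a)] Let $\vt\in O^*$ be interior to $K$. For all sufficiently large fixed $k$,
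$$
\sqrt n\,(\hat\theta_n^{[k]}-\theta)=V_n(\psi^{[k]})+o_P(1),\qquad\psi^{[k]}=B(\vt,W(\vt))\,\bg\in\cS_\vt^m .
$$
Moreover, $\la\psi^{[k]},(\psi^{[k]})^T\ra\to I^{-1}(\vt)$ as $k\to\infty$.
\item[(b)] Let $w_n\to\infty$ be any positive integers. The times $s_l$ and a sequence $k_n\to\infty$ can be chosen, independently of $\vt$, with the following properties. At time $n$ the procedure holds at most $w_n$ running means and $w_n$ observations. For almost every $\vt\in O^*\cap K$, the estimator $\hat\theta_n=\hat\theta_n^{[k_n]}$ satisfies
\begin{equation}\label{eff}
\sqrt n\,(\hat\theta_n-\theta)=I^{-1}(\vt)\Delta_n+o_P(1),
\end{equation}
and is therefore asymptotically ${\cal N}(0,I^{-1}(\vt))$.
\end{description}
\end{thm}

\begin{thm}\label{T3}
Assume (G1)--(G4) and identifiability. Suppose also that $p_\theta(x)$ is positive and continuously differentiable in $\theta$, and that $\int\|\dot p_\theta/p_\theta\|^sp_\theta\,d\nu$ is locally bounded for some $s>m+1$. Then the likelihood of $X_1,\dots,X_n$ has a version which is continuous on $K$. Let $(\bar\theta_n,\bar c_n)$ be any measurable maximizer of it over $K$. For almost every $\vt\in O^*\cap K$,
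$$
\sqrt n\,(\bar\theta_n-\hat\theta_n)=o_P(1),\qquad\bar c_n-c=O_P(n^{d-1/2}).
$$
\end{thm}

Both theorems are proved in Appendix A.

\bigskip
\noindent{\bf Remark 3.1}

\noindent{\bf (i)} By Theorem \ref{T1}(b) and the convolution theorem (van der Vaart (1998), Ch.~8), $I^{-1}(\vt)$ is the smallest asymptotic covariance of a regular estimator of $\theta$, even of one which is given the true $c$. So \eqref{eff} is asymptotic efficiency. It is linearity in the exact score, the notion used by Sharia (2010), although the procedure never computes that score.

\medskip
\noindent{\bf (ii)} The two relations in \eqref{gap} explain the choice of $r$. Slow modes of order at most $r$ can be subtracted from any statistic at a cost $\tau_n^{-r}=o(\sqrt n)$. Modes of higher order have summable covariances and need not be subtracted.

\medskip
\noindent{\bf (iii)} Proposition \ref{P1} has no analogue for a known level. If $X_t=Y_t+\eta_t$ and $\theta$ is the mean of Gaussian noise, then $\dot\mu_g=a_1(g)$ for all $g$. Hence $I=0$, although $\theta$ is identifiable.

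\medskip
\noindent{\bf (iv)} The estimate $\hat\theta_n$ is a function of the recursively updated state \eqref{state}, not of $\hat\theta_{n-1}$ and $X_n$ alone. For fixed $k$ the storage is bounded and the construction is explicit. The sequence $k_n$ in Theorem \ref{T2}(b) comes from a diagonal argument, and we give no rate for it.

\section{Special models and examples}

Conditions (G1), (G2), (G4) and the first part of (G3) hold for the two usual hidden processes.

For fractional Gaussian noise with Hurst index $H\in(1/2,1)$ as a coordinate of $\theta$, we have $d=H-1/2$. Here $\gamma_\theta(k)$ is proportional to $|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}$, and $f_\theta(\lambda)$ to $(1-\cos\lambda)\sum_j|\lambda+2\pi j|^{-2H-1}$. The conditions follow directly.

For a fractional ARIMA process, let $d$ be a coordinate of $\theta$, and let the two polynomials have no zeros in the closed unit disc. Then $\gamma_\theta$ is the convolution of a multiple of $\Gamma(|k|+d)/\Gamma(|k|+1-d)$ with an exponentially decaying sequence, which gives (G2). Condition (G1) is read from the spectral density.

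In 4.1--4.3 the hidden process is one of these two, $\theta\mapsto\gamma_\theta$ is one-to-one, and the noise law does not depend on $\theta$, so that we may take $p_\theta=1$. In 4.1--4.4 the level is unknown. Only identifiability has to be checked.

\medskip
\noindent{\bf 4.1. Stochastic volatility.} Let $X_t=e^{Y_t/2}\eta_t$, where $\eta_t$ has any known law with $E\log^2|\eta_t|<\infty$. The mean and the covariances of $\log X_t^2=Y_t+\log\eta_t^2$ determine $c$ and $\gamma_\theta$.

\medskip
\noindent{\bf 4.2. Clipped series.} Let $X_t=1_{\{Y_t>0\}}$, with the normalization $\gamma_\theta(0)=1$. Then $EX_0$ determines $c$, and $EX_0X_k$ is strictly increasing in $\gamma_\theta(k)$.

\medskip
\noindent{\bf 4.3. Counts.} Given $Y$, let the $X_t$ be independent Poisson variables with means $e^{Y_t}$. They can be generated from uniform $\eta_t$. The quantities $EX_0$, $EX_0(X_0-1)$ and $EX_0X_k$ determine $c$ and $\gamma_\theta$.

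\medskip
\noindent{\bf 4.4. Additive outliers.} Let $X_t=Y_t+\eta_t$, where $Y$ is fractional Gaussian noise with unknown $H$ and variance. Let $\eta_t$ have the law $(1-\ve)\delta_0+\ve{\cal N}(0,\omega^2)$, with $\ve\in(0,1)$ and $\omega>0$ unknown. Take $\nu$ to be $\delta_0$ plus Lebesgue measure. Then $p_\theta$ is positive and analytic, and its score has all moments. The mean of $X$ and its covariances at nonzero lags determine the law of $Y$. The characteristic function of $X_0$ then determines that of $\eta_0$.

\begin{cor}
In each of the models 4.1--4.4, for almost every $\vt$ in a compact box $K\subset\cP$, the model is LAN in $\theta$ with nonsingular information $I(\vt)$. At almost every such $\vt$, the recursive estimator $\hat\theta_n$ and the MLE of $\theta$ computed over $K$ differ by $o_P(n^{-1/2})$, and both are asymptotically ${\cal N}(0,I^{-1}(\vt))$.
\end{cor}

\noindent{\bf 4.5. An exceptional point.} Let $\eta_t=(S_t,\zeta_t)$, where $S_t$ is a fair sign and $\zeta_t$ is an independent ${\cal N}(\theta_1,1)$ variable. Let $Y$ be fractional Gaussian noise with index $\theta_2$, and put
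$$
X_t=(Y_t,\ S_{t-1}S_t,\ S_t\zeta_t).
$$
Conditions (G1)--(G4) hold. The data reveal $S_0\zeta_1,\dots,S_0\zeta_n$, but not $S_0$. The likelihood ratio of $\theta_1=h/\sqrt n$ to $\theta_1=0$ is therefore $e^{-h^2/2}\cosh(hZ_n)$, where $Z_n=S_0n^{-1/2}\sum_t\zeta_t$ is standard normal under $\theta_1=0$. So LAN fails when $\theta_1=0$, and the exceptional set in Theorem \ref{T1}(b) can meet $O$.

\section{Concluding remarks}

For identifiable models satisfying (G1)--(G4), with the level unknown, long memory in the hidden process does not call for a long memory in the estimator. At almost every parameter, averages of functions of a few consecutive observations carry an arbitrarily large share of the information on $\theta$. They need only be combined so as to cancel the first $r$ derivatives with respect to the level. The conditions concern the hidden process and the noise alone, and nothing has to be verified for the conditional densities of the observations.

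Some questions remain. We have not determined the exceptional set in particular models, nor treated the critical exponents $d=1/2-1/(2j)$. For the level we obtain a rate but not a limit law. The Gaussian assumption is used in the proofs of Lemma \ref{L1} and Proposition \ref{P1}, and in the moment bounds for the score. It would be of interest to extend the results to hidden linear processes.

\newpage
\begin{center}{\large\bf APPENDIX A}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\noindent{\bf Proof of Lemma \ref{L1}.} Let $\Sigma$ be the covariance matrix of $Y$ on a finite interval. For a vector $y$ on that interval, put $\hat y(\lambda)=\sum y_te^{-it\lambda}$. We have $y^*\Sigma^{-1}y=\sup_x|x^*y|^2/x^*\Sigma x$ and $x^*\Sigma x=\int|\hat x|^2f_\theta$. So Parseval's formula, the Cauchy--Schwarz inequality and (G1) give
\begin{equation}\label{A1}
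y^*\Sigma^{-1}y\le C\int_{-\pi}^\pi|\hat y(\lambda)|^2|\lambda|^{2d}\,d\lambda .
\end{equation}
If $y$ is the indicator of a subinterval of length $l$, then $|\hat y(\lambda)|\le\min(l,\pi/|\lambda|)$, and hence
\begin{equation}\label{A2}
\|\Sigma^{-1/2}y\|\le Cl^{1/2-d}.
\end{equation}

\medskip
\noindent{\it Part (a).} It suffices to bound the information in $n$ consecutive pairs $(Y_t,\eta_t)$. The noise contributes at most $Cn$.

Fix a coordinate of $\theta$, and let $w$ be the derivative of $\log f_\theta$ in that coordinate. Let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of the span of $e^{-it\lambda}$, $1\le t\le n$, in $L^2(f_\theta)$. By Bessel's inequality, twice the Gaussian information equals
$$
\tr(\Sigma^{-1}\dot\Sigma)^2=\sum_{j,l}\Big|\int w\varphi_j\bar\varphi_lf_\theta\Big|^2\le\int w^2f_\theta\sum_j|\varphi_j|^2 .
$$
Now $\sum_j|\varphi_j(\lambda)|^2=y^*\Sigma^{-1}y$ with $y_t=e^{it\lambda}$. By \eqref{A1}, this is at most
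$$
C\int_{-\pi}^{\pi}\min(n,|x|^{-1})^2\big(|\lambda|^{2d}+|x|^{2d}\big)dx\le C\big(n|\lambda|^{2d}+n^{1-2d}\big).
$$
So the information is at most $Cn\int(1+|\log|\lambda||)^2(1+|\lambda|^{-2d})\,d\lambda\le Cn$.

\medskip
\noindent{\it Part (b).} Let $g$ be a bounded function of $(Y_t,\eta_t)$, $t\in A$, where $A$ is an interval of length $n$. Then $E\{g\mid Y\}$ is a function of the standard normal vector $Z=\Sigma_A^{-1/2}(Y_t-c)_{t\in A}$. Let $g^{\la j\ra}$ be its $j$th Hermite coefficient, that is, the expectation of its product with the $j$th Hermite tensor of $Z$. Then $\sum_{j\ge1}\|g^{\la j\ra}\|^2/j!\le\sd^2(g)$. (See Janson (1997) for the facts on Hermite expansions used here.)

A shift of $c$ by $x$ shifts $Z$ by $xw_A$, where $w_A=\Sigma_A^{-1/2}(1,\dots,1)^T$. The generating function of the Hermite tensors therefore gives
\begin{equation}\label{A3}
a_j(g)=\big(g^{\la j\ra},w_A^{\otimes j}\big).
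\end{equation}
Together with \eqref{A2}, this proves (b). The passage from $n$ to $n+q$ affects only the constants.

\medskip
\noindent{\it A covariance inequality.} Let $g'$ be a second such function, on an interval $A'$ of length $b$. Let $D=\min_{s\in A,t\in A'}|t-s|\ge\ve\max(n,b)$, and put
$$
\rho=(nb)^{1/2-d}D^{2d-1}.
$$
We claim that if $a_l(g')=0$ for $1\le l<j$, then
\begin{equation}\label{A4}
|\Cov(g,g')|\le C_{\ve,j}\sd(g)\sd(g')\big(\rho b/D+\rho^j\big).
\end{equation}

The noise variables on $A$ and $A'$ are independent. Therefore
$$
\Cov(g,g')=\sum_{l\ge1}\frac1{l!}\big(g^{\la l\ra},R^{\otimes l}g'^{\la l\ra}\big),\qquad R=\Sigma_A^{-1/2}\big(\gamma_\theta(t-s)\big)_{s\in A,t\in A'}\Sigma_{A'}^{-1/2},
$$
and $\|R\|\le1$. Let $s_0,t_0$ be the left endpoints of $A,A'$. By summation by parts, any matrix $M$ on $A\times A'$ is a combination of indicators of rectangles, with coefficients of total absolute value
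$$
|M(s_0,t_0)|+\sum_s|\triangle_sM(s,t_0)|+\sum_t|\triangle_tM(s_0,t)|+\sum_{s,t}|\triangle_s\triangle_tM(s,t)| .
$$
By \eqref{A2}, $\|\Sigma_A^{-1/2}M\Sigma_{A'}^{-1/2}\|$ is at most $C(nb)^{1/2-d}$ times this total.

For $M=\gamma_\theta(t-s)$ the total is at most $C_\ve D^{2d-1}$, by (G2). So $\|R\|\le C_\ve\rho$. For $M=\gamma_\theta(t-s)-\gamma_\theta(t_0-s)$ the total is at most $C_\ve bD^{2d-2}$. Hence, for some vector $y$,
$$
R=yw_{A'}^T+R_1,\qquad\|R_1\|\le C_\ve\rho b/D\le C_\ve .
$$
For $l<j$, \eqref{A3} gives $(yw_{A'}^T)^{\otimes l}g'^{\la l\ra}=0$, while $\|R^{\otimes l}-(yw_{A'}^T)^{\otimes l}\|\le C_{\ve,j}\|R_1\|$. The terms with $l\ge j$ contribute at most $\|R\|^j\sd(g)\sd(g')$ in all. This proves \eqref{A4}.

\medskip
\noindent{\it Parts (c) and (d).} On $K$ there is $\delta>0$ such that $r(1-2d)\le1-\delta$, $(r+1)(1-2d)\ge1+\delta$ and $2-2d\ge1+\delta$. For two functions in $\cL_n$ at a lag $|k|\ge2(n+q)$, the last factor in \eqref{A4} is at most
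$$
C\big\{(|k|/n)^{2d-2}+(|k|/n)^{j(2d-1)}\big\}.
$$
At smaller lags use the Cauchy--Schwarz inequality. Taking $j=r+1$ gives (c). For $j\le r$ and $g$ as in (d), we get $|\Cov(g,g_k)|\le C_b\sd^2(g)(1+|k|)^{-j(1-2d)}$. Summation over $|k|\le n$ gives (d). For $j=1$ this uses only that $d$ is bounded away from $0$ and $1/2$.

\medskip
\noindent{\it Part (e).} The function $G$ depends on the hidden variables in $[1-q,n]$. Consider the indices $t\notin[b,n]$ for which the hidden interval of $\psi_t$ lies at distance $D<\ve(n+q)$ from $[1-q,n]$. They form two runs, each of length at most $\ve n+C_b$. By (c) and the Cauchy--Schwarz inequality, they contribute at most $C_b(\ve n+1)^{1/2}\sd(G)\sd(\psi)$.

By \eqref{A4} with $j=r+1$, the other indices contribute at most $C_{\ve,b}\sd(G)\sd(\psi)$ times
$$
\sum_{D\ge\ve n}\Big\{n^{1/2-d}D^{2d-2}+\big(n^{1/2-d}D^{2d-1}\big)^{r+1}\Big\}\le C_\ve\big(\tau_n+n\tau_n^{r+1}\big)=o(\sqrt n).
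$$
Let $n\to\infty$ and then $\ve\to0$.

\medskip
\noindent{\it Part (f).} Let $|g|\le1$. Write $g-\mu_g=g'+g''+g'''$, where $g'=g-E\{g\mid Y\}$, and $g''$ and $g'''$ are the parts of $E\{g\mid Y\}$ of Hermite orders $1,\dots,J$ and above $J$, respectively.

Given $Y$, the variables $g'_t$ are centred, bounded and $(b+q)$-dependent. So $\|\bar g'_n\|_p\le Cn^{-1/2}$. The variable $\bar g''_n$ is the projection of $\bar g_n$ onto the Wiener chaoses of orders $1,\dots,J$. Hypercontractivity gives $\|\bar g''_n\|_p\le C\sd(\bar g_n)$, and also $\|g'''\|_{2p}\le C$.

For $g'''$, write the vector $(\gamma_\theta(k+l))_{l\ge0}$ as a combination of indicators of initial intervals, and use \eqref{A2} and (G2). This gives
$$
\sd\big(E\{Y_k\mid Y_t,\,t\le0\}\big)\le C\sum_{l\ge0}(k+l)^{2d-2}(l+1)^{1/2-d}\le Ck^{d-1/2}.
$$
So the largest canonical correlation between $(Y_t)_{t\le-k}$ and the hidden interval of $g$ is at most $C_bk^{d-1/2}$. It follows that
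$$
\|E\{g'''\mid Y_t,\,t\le-k\}\|_2\le Ck^{J(d-1/2)}.
$$
Interpolate between $L^2$ and $L^{2p}$. For large $J$, the $L^p$ norms of these conditional expectations are summable in $k$. Expand each $g'''_t$ in martingale differences with respect to the filtration of $Y$, and apply Burkholder's inequality at each lag. We obtain $\|\bar g'''_n\|_p\le Cn^{-1/2}$. $\diamondsuit$

\bigskip
\noindent{\bf Proof of Proposition \ref{P1}.} Consider the dimension of the span of the gradients of all $\mu_g$, $g\in\cL$, with respect to $(\theta,c)$. By analyticity it is maximal on an open set with null complement. Suppose that the maximum were less than $m+1$. Near a point of this set, choose functions $\mu_g$ whose gradients form a basis of the span. Their common level set contains a nontrivial curve, and along it every $\mu_g$ is constant. This contradicts identifiability. So the gradients span $\R^{m+1}$ at almost every $\vt\in O$. Fix such a point. In particular $a_1\ne0$ there.

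Let $h^TIh=0$. By \eqref{riesz}, the functional $g\mapsto\dot\mu_gh$ vanishes on $\cS_\vt$. So there are numbers $x_1,\dots,x_r$ such that
\begin{equation}\label{A5}
\dot\mu_gh=\sum_{j=1}^rx_ja_j(g)\qquad\mbox{for all }g\in\cL .
\end{equation}
Suppose that the largest index $l$ with $x_l\neq0$ is at least $2$. Choose $g$ with $\mu_g(\vt)=0$ and $a_1(g)=1$. Apply \eqref{A5} to the product $g_0g_{-k}\cdots g_{-(l-1)k}$.

For large $k$, the mean of this product is a fixed smooth function of $\vt$ and of the covariances between the $l$ hidden blocks. These covariances and their $\theta$-derivatives tend to zero as $k\to\infty$, by (G1) and the Riemann--Lebesgue lemma. In the limit, therefore,
$$
\frac{\partial\mu_g^l}{\partial\theta}\,h=\sum_{j=1}^lx_j\frac{\partial^j\mu_g^l}{\partial c^j}\qquad\mbox{at }\vt .
$$
The left side is $0$ and the right side is $l!\,x_l$, a contradiction. So \eqref{A5} reads $\dot\mu_gh=x_1\,\partial\mu_g/\partial c$ for all $g$. Since the gradients span $\R^{m+1}$, we conclude that $h=0$. $\diamondsuit$

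\bigskip
\noindent{\bf Proof of Theorem \ref{T2}.} Fix $\vt\in O^*$ interior to $K$.

\medskip
\noindent{\it Choice of $k$.} Since $I$ is nonsingular, the $m$ components of $g\mapsto\dot\mu_g$ and the functionals $a_j$, $j\in\cJ$, are linearly independent. They are $L^2$-continuous on each $\cL_b$. So they remain independent on the span of the $g^{(l)}$, and $N(\vt)$ has full column rank for large $k$. Then $N$ has full rank near $\vt$, and $W$ is continuous there by Lemma \ref{L1}(c).

The derivative of $\mu$ on $\cP$ is injective at $\vt$, because $1\in\cJ$ when the level is unknown. By identifiability and compactness, finitely many $\mu_{g^{(l)}}$ separate $\vt$ from the part of $K$ outside a neighbourhood of $\vt$. Hence, for all large $k$,
\begin{equation}\label{A6}
\|\mu(v)-\mu(\vt)\|\ge C^{-1}\|v-\vt\|,\qquad v\in K .
\end{equation}

\medskip
\noindent{\it The corrections.} Fix such a $k$. Write $\bg=\sum_{j\in\cJ}a_j(\bg)\chi_j+Q_\vt\bg$. The starting times change the means only by $O(1/n)$. So Lemma \ref{L1}(c) and (d) give
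$$
z_n-\mu(\vt)=\sum_{j\in\cJ}a_j(\bg;\vt)\xi_j+\xi,\qquad\xi_j=O_P(\tau_n^j),\quad\xi=O_P(n^{-1/2}).
$$
By \eqref{A6}, $\tilde\vt-\vt=O_P(\tau_n)$.

Write $B(v)=B(v,W(\tilde\vt))$. With probability tending to one, this function is analytic on a fixed neighbourhood of $\vt$, with bounded derivatives. One step of \eqref{corr} takes the error $e=\theta^l-\theta$ to $\phi(e)+B(v)\xi$, where $v=(\theta+e,\tilde c)$ and
$$
\phi(e)=e+B(v)\Big\{\mu(\vt)-\mu(v)+\sum_{j\in\cJ}a_j(\bg;\vt)\xi_j\Big\}.
$$
To bound $\phi(0)$, expand in $c$ about $\tilde c$. Expand $\mu(\theta,c)$ to order $r$, and $a_j(\bg;(\theta,c))$ to order $r-j$. By \eqref{B}, $B(\theta,\tilde c)$ annihilates all the terms except the remainders. Hence $\phi(0)=O_P(\tau_n^{r+1})$.

By the first relation in \eqref{B}, the derivative of $\phi$ is $O(\|e\|)+O_P(\tau_n)$. So, as long as $e=O_P(\tau_n)$, the new error is
$$
B(v)\xi+O_P\big(\tau_n^{r+1}+\tau_n\|e\|\big).
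$$
By induction, $\theta^l-\theta=O_P(n^{-1/2}+\tau_n^{l+1})$ for $l\le r$. One more step and \eqref{gap} give
$$
\hat\theta_n^{[k]}-\theta=B(\vt,W(\vt))\,\xi+o_P(n^{-1/2}).
$$
By \eqref{B}, we may replace $\xi$ by $z_n-\mu(\vt)$. This is the expansion in (a).

\medskip
\noindent{\it The covariance.} By \eqref{B} and \eqref{riesz}, $\la\psi^{[k]},\ell^T\ra={\bf 1}$. Hence
$$
\sigma^2(\psi^{[k]}-I^{-1}\ell)=\sigma^2(\psi^{[k]})-\tr I^{-1}.
$$
By the Gauss--Markov theorem, $B(\vt,W(\vt))$ minimizes $\tr BW(\vt)B^T=\sigma^2(B\bg)+k^{-1}\tr BB^T$ subject to \eqref{B}.

The elements of $\cS_\vt$ in the span of the $g^{(l)}$ are dense in $H_\vt$. Indeed, we may choose the $\chi_j$ in this span. Approximate $\psi\in\cL_b\cap\cS_\vt$ in $L^2$ by functions $g\in\cL_b$ from the span. Then $\sigma(Q_\vt g-\psi)\to0$ by Lemma \ref{L1}(b) and (c).

Take a vector $\psi$ of such elements close to $I^{-1}\ell$, and multiply it by $\la\psi,\ell^T\ra^{-1}$. We get a fixed competitor which satisfies \eqref{B} for all large $k$. Therefore $\sigma(\psi^{[k]}-I^{-1}\ell)\to0$, and (a) is proved.

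\medskip
\noindent{\it Part (b).} Choose the $s_l$ so large that the storage constraint holds. Put
$$
e_k(n,\vt)=E_\vt\min\big\{1,\|\sqrt n(\hat\theta_n^{[k]}-\theta)-I^{-1}\Delta_n\|\big\},\qquad e_k(\vt)=\limsup_ne_k(n,\vt).
$$
These functions are measurable in $\vt$, since $U_n$ has a jointly measurable version. By (a), and Lemma \ref{L2} applied to $I\psi^{[k]}$, we have $e_k(\vt)\to0$ at every point of $O^*$ interior to $K$.

By Egorov's theorem there are increasing $n_k>\max_{l\le k}s_l$ such that
$$
\sup_{n\ge n_k}e_k(n,\vt)\le e_k(\vt)+1/k
$$
outside a subset of $O^*\cap K$ of measure at most $2^{-k}$. Put $k_n=k$ for $n_k\le n<n_{k+1}$. The Borel--Cantelli lemma gives \eqref{eff} almost everywhere. Asymptotic normality follows from Theorem \ref{T1}(b). $\diamondsuit$

\bigskip
\noindent{\bf Proof of Theorem \ref{T3}.} Fix $\vt\in O^*$, interior to $K$, at which \eqref{lan} and \eqref{eff} hold. All the laws $P^n_{h,\kappa}$ are now equivalent. Write $u=(h,\kappa)$, $x=1+\|u\|$ and $K_n=\{u:v(u)\in K\}$. On $K_n$ we have $x\le C\sqrt n$. Divide $K_n$ into cells, that is, boxes with sides between $1/2$ and $1$. Put $Z_n(u)=L_n(u)^{1/s}$.

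\medskip
\noindent{\it Increments.} At $v=(\theta',c')\in K$, the score for $\theta$ in the hidden data has $L^s$ norm at most $C\sqrt n$. This follows from the proof of Lemma \ref{L1}(a), hypercontractivity for the Gaussian part, and Burkholder's inequality for the noise. The score for $c$ is Gaussian, with $L^s$ norm at most $C/\tau_n(v)$ by \eqref{A2}. Since $\|h\|\le C\sqrt n$ and $y^{-1}\log(1+y)$ is decreasing,
$$
\tau_n/\tau_n(v)\le\exp\big(C\|h\|n^{-1/2}\log n\big)\le x^C .
$$
Integrate the derivative of the $s$th root of the hidden density along a segment. The function $|y^{1/s}-y'^{1/s}|^s$ is convex and homogeneous in $(y,y')$, so Jensen's inequality transfers the resulting bound to the observed data. Thus, within a cell,
$$
\|Z_n(u)-Z_n(u')\|_s\le Cx^C\|u-u'\| .
$$
Fix $0<\alpha<1-(m+1)/s$. By Kolmogorov's continuity theorem, $Z_n$ has a continuous version. Its $\alpha$-H\"older seminorm on a cell satisfies $E[Z_n]_\alpha^s\le Cx^C$.

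\medskip
\noindent{\it Tests.} Take $\bg$ satisfying \eqref{A6}, and $\psi\in\cS_\vt^m$ with $\dot\mu_\psi(\vt)={\bf 1}$. Let
$$
A_n=\big\{\|\bar\bg_n-\mu(\vt)\|\le M\tau_n,\ \ \sqrt n\,\|\bar\psi_n-\mu_\psi(\vt)\|\le M\big\}.
$$
Then $P_\vt(A_n^c)\le C/M^2$. We claim that, for every $p$,
\begin{equation}\label{A7}
P_{v(u)}(A_n)\le C_{p,M}\,x^{-p},\qquad u\in K_n .
\end{equation}
We may assume that $x$, and hence $n$, is large. By Lemma \ref{L1}(d) and (f), $\|\bar\bg_n-\mu(v)\|_{p,v}\le C_p\tau_n(v)$ on $K$ for every $p$. We distinguish three cases. In each of them \eqref{A7} follows from Markov's inequality with a high moment.

If $\|v-\vt\|>1/\log n$, then on $A_n$ we have $\|\bar\bg_n-\mu(v)\|\ge1/(C\log n)$. On the other hand $\tau_n(v)\le n^{-\delta}$ on $K$ for some $\delta>0$.

In the other two cases $\|v-\vt\|\le1/\log n$, so that $\tau_n(v)\le C\tau_n$. If $\|v-\vt\|\ge x^{1/(2r+2)}\tau_n$, then on $A_n$ we have $\|\bar\bg_n-\mu(v)\|\ge x^{1/(2r+2)}\tau_n/C$.

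If $\|v-\vt\|<x^{1/(2r+2)}\tau_n$, then $|\kappa|^{r+1}\le x^{1/2}$ and $\|h\|\ge x/2$. By \eqref{tay1} and \eqref{gap}, $\sqrt n\,\|\mu_\psi(v)-\mu_\psi(\vt)\|\ge x/4$. By \eqref{tay2} and Lemma \ref{L1}(c) and (f),
$$
\sqrt n\,\|\bar\psi_n-\mu_\psi(v)\|_{p,v}\le C_p(x\tau_n+x^{1/2})\le C_p(x^{2d}+x^{1/2}).
$$
Since $2d<1$, this proves \eqref{A7}.

\medskip
\noindent{\it Conclusion.} On a cell ${\cal Q}$, for $0<\epsilon\le1/2$,
$$
\sup_{\cal Q}Z_n^s\le C\epsilon^{-m-1}\int_{\cal Q}Z_n^s\,du+C\epsilon^{\alpha s}[Z_n]_\alpha^s .
$$
We have $E\{Z_n^s(u)1_{A_n}\}=P_{v(u)}(A_n)$. Take $\epsilon$ to be a large negative power of $2x$, and then take $p$ large in \eqref{A7}. This gives $E\{1_{A_n}\sup_{\cal Q}L_n\}\le C_Mx^{-m-2}$. Summing over the cells,
$$
P\Big(\sup_{\|u\|>\rho}L_n(u)\ge1\Big)\le C/M^2+C_M/\rho .
$$
As $L_n(0)=1$, the rescaled maximizer $(\bar h_n,\bar\kappa_n)$ is bounded in probability. This proves the assertion on $\bar c_n$.

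Put $\lambda_n(h)=h^T\Delta_n-\frac12h^TIh$. By the H\"older bound, \eqref{lan} holds uniformly on bounded sets. From $L_n(\bar h_n,\bar\kappa_n)\ge1$ it follows that $L_n(0,\bar\kappa_n)$ is bounded away from zero in probability. With probability tending to one we also have $L_n(\bar h_n,\bar\kappa_n)\ge L_n(I^{-1}\Delta_n,\bar\kappa_n)$. Therefore $\lambda_n(\bar h_n)\ge\max_h\lambda_n(h)-o_P(1)$, that is, $\bar h_n=I^{-1}\Delta_n+o_P(1)$. Comparison with \eqref{eff} completes the proof. $\diamondsuit$

\bigskip
\begin{center}{\Large\bf REFERENCES}\end{center}
\begin{description}
\item Bai, S. and Taqqu, M.S. (2017). On the validity of resampling methods under long memory. {\it Ann. Statist.} {\bf 45}, 2365--2399.
\item Bai, S. and Taqqu, M.S. (2018). How the instability of ranks under long memory affects large-sample inference. {\it Statist. Sci.} {\bf 33}, 96--116.
\item Betken, A. and Wendler, M. (2018). Subsampling for general statistics under long range dependence with application to change point analysis. {\it Statist. Sinica} {\bf 28}, 1199--1224.
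\item Bickel, P.J. and Ritov, Y. (1996). Inference in hidden Markov models I: Local asymptotic normality in the stationary case. {\it Bernoulli} {\bf 2}, 199--228.
\item Breidt, F.J., Crato, N. and de Lima, P. (1998). The detection and estimation of long memory in stochastic volatility. {\it J. Econometrics} {\bf 83}, 325--348.
\item Brox, T. and Rost, H. (1984). Equilibrium fluctuations of stochastic particle systems: the role of conserved quantities. {\it Ann. Probab.} {\bf 12}, 742--759.
\item Chong, C.H. and Mies, F. (2025). Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229.
\item Cohen, S., Gamboa, F., Lacaux, C. and Loubes, J.-M. (2013). LAN property for some fractional type Brownian motion. {\it ALEA} {\bf 10}, 91--106.
\item Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. {\it Ann. Statist.} {\bf 17}, 1749--1766.
\item Dobrushin, R.L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. {\it Z. Wahrsch. Verw. Gebiete} {\bf 50}, 27--52.
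\item Douc, R., Moulines, \'E. and Ryd\'en, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. {\it Ann. Statist.} {\bf 32}, 2254--2304.
\item Gallant, A.R. and Long, J.R. (1997). Estimating stochastic differential equations efficiently by minimum chi-squared. {\it Biometrika} {\bf 84}, 125--141.
\item Giraitis, L. and Taqqu, M.S. (1999). Whittle estimator for finite-variance non-Gaussian time series with long memory. {\it Ann. Statist.} {\bf 27}, 178--203.
\item Godambe, V.P. (1960). An optimum property of regular maximum likelihood estimation. {\it Ann. Math. Statist.} {\bf 31}, 1208--1211.
\item Hallin, M., Taniguchi, M., Serroukh, A. and Choy, K. (1999). Local asymptotic normality for regression models with long-memory disturbance. {\it Ann. Statist.} {\bf 27}, 2054--2080.
\item Ho, H.-C. and Hsing, T. (1997). Limit theorems for functionals of moving averages. {\it Ann. Probab.} {\bf 25}, 1636--1669.
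\item Ibragimov, I.A. and Khas'minskii, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory.} Springer, New York.
\item Janson, S. (1997). {\it Gaussian Hilbert Spaces.} Cambridge University Press.
\item Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. {\it Ann. Math. Statist.} {\bf 41}, 802--828.
\item Saks, S. (1937). {\it Theory of the Integral}, 2nd ed. Monografie Matematyczne, Warsaw.
\item Sharia, T. (2010). Recursive parameter estimation: asymptotic expansion. {\it Ann. Inst. Statist. Math.} {\bf 62}, 343--362 (arXiv preprint, 2007).
\item Taqqu, M.S. (1979). Convergence of integrated processes of arbitrary Hermite rank. {\it Z. Wahrsch. Verw. Gebiete} {\bf 50}, 53--83.
\item van der Vaart, A.W. (1998). {\it Asymptotic Statistics.} Cambridge University Press.
\item Waterman, R.P. and Lindsay, B.G. (1996). Projected score methods for approximating conditional scores. {\it Biometrika} {\bf 83}, 1--13.
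\item Zaffaroni, P. (2009). Whittle estimation of EGARCH and other exponential volatility models. {\it J. Econometrics} {\bf 151}, 190--200.
\end{description}

\end{document}
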